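# Coverability in 1-VASS Requires Polynomial Monotone Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverability problem for one-dimensional vector addition systems with states (1-VASS) asks whether a weighted graph has a path between two given vertices whose accumulated weight never becomes negative. It is known to be solvable in polylogarithmic parallel time, even with binary weights. Although the answer is a monotone function of the set of edges, we show that no monotone Boolean circuit achieves such a bound. For every $\varepsilon>0$ we construct acyclic 1-VASS with $b$-bit weights and size at most $b^{5+\varepsilon}$ for which every monotone circuit deciding coverability, of any size, has depth $\Omega(b)$. The same bound holds for unboundedness of systems with nonnegative weights and a single disequality test. For 1-VASS without tests and with polynomially many states in $b$, we prove a matching upper bound of $O(b)$. We also show that, without tests, monotone circuits of polynomial size always exist.

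## 1 Introduction

This paper concerns parallel algorithms for finding a path in a weighted graph along which the accumulated weight stays nonnegative. Adding edges cannot destroy such a path. So, once the possible edges and their weights are fixed, the problem can be solved by a *monotone* circuit, built from AND and OR gates, whose inputs say which edges are present. We show that on some graphs with $N$ edges and binary weights, every such circuit has depth $\Omega(N^{1/5-\varepsilon})$. The bound is unconditional and places no restriction on circuit size. It does not apply to circuits with negation.

In the terminology of counter machines, this is the coverability problem for 1-VASS. Almagor, Cohen, Pérez, Shirmohammadi and Worrell [2] placed it in $\mathsf{NC}^2$. They also showed that it stays in polynomial time in the presence of disequality tests, which forbid individual counter values. Shakiba, Sinclair-Banks and Zetzsche [16] improved the first bound to $\mathsf{AC}^1$. Both parallel algorithms repeatedly combine paths and keep only the best ones, using arithmetic on binary numbers.

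With unary weights there is a simpler method. One unfolds the system into its graph of configurations and tests reachability. This gives membership in $\mathsf{NL}$, and monotone circuits of depth $O(\log^2N)$. With binary weights the configuration graph is exponentially large, but one might hope for a more economical unfolding, which tracks the counter through residues or carries and inspects the system many times. There is a precedent: Beimel and Weinreb [3] showed that a sum of binary numbers can be compared with a constant in monotone depth $O(\log^2N)$. Our lower bound implies that every unfolding of our examples has $2^{N^{\Omega(1)}}$ vertices. Hence the parallel upper bound of [2] cannot be improved to $\mathsf{NL}$ by a monotone unfolding, and no monotone construction even recovers membership in $\mathsf{NC}$.

The hard systems are simple (see Figure 1). They are acyclic, they have one negative transition, and all they do is compare a sum of maxima of binary numbers with a constant. The negative transition can be traded for a self-loop and one disequality test. For systems with nonnegative weights, a single test therefore raises the monotone depth of unboundedness from $O(\log^2N)$ to $N^{\Omega(1)}$.

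```
 s_0 ==[row 1]==> s_1 ==[row 2]==> ... ==[row m]==> s_m --(-T)--> t

 one branch of row i:
 s_{i-1} --(0 | 1)--> o --(0 | 2)--> o  ...  o --(0 | 2^m)--> s_i
```
**Figure 1.** The hard 1-VASS. Each row is a bundle of parallel branches, and $(0\mid 2^j)$ denotes two transitions. The positive transitions present on a branch spell a binary number. The state $t$ is coverable if and only if the row maxima sum to at least $T$.

To our knowledge, the best published bound on the monotone depth of coverability is the $\Omega(\log^2N)$ bound of Karchmer and Wigderson [11] for unweighted reachability. In a different restricted model, the PRAM without bit operations, Mulmuley and Shah [13] proved a logarithmic time bound for shortest paths with polynomially many processors. Polynomial bounds on monotone depth are known for other problems, such as matching [15].

Two works on large numbers in monotone computation are closest to ours. Chen, Oliveira and Servedio [5] proved that addition is hard for monotone majority circuits of constant depth. Their function does have polylogarithmic monotone depth, by [3]. De Rezende et al. [6] gave an explicit function that has small formulas over arbitrary monotone real gates but needs nearly linear monotone Boolean depth. Their exponent is better than ours, but their function is derived from pebbling formulas, and we know of no way to express it as a path problem.

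Our proof uses the thickness method of Raz and McKenzie [14], in the form developed for inner products in [4, 19]. It also keeps a large set of strings that are common to the positive and the negative inputs, as is done for equality problems in [7, 12]. The difficulty is that we must repeatedly make one number *smaller* than another while the two totals stay fixed. We do this by running the thickness argument simultaneously for many values of the high-order bits, and switching between these values.

We complement the lower bound with two upper bounds for 1-VASS without tests. If the weights have $b$ bits and the number of states is polynomial in $b$, then monotone depth $O(b)$ suffices, which matches our examples. Moreover, monotone circuits of polynomial size always exist, so the obstacle concerns depth alone.

## 2 Definitions

Logarithms are to base two, and $[m]=\{1,\dots,m\}$. The *density* of a subset $A$ of a finite set $\Omega$ is $\mu(A)=|A|/|\Omega|$. The ambient set will be clear from the context.

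**One-Counter Systems.** A *1-VASS with disequality tests* is a triple $\mathcal V=(Q,\Delta,G)$ of finite sets: *states* $Q$, *transitions* $\Delta\subseteq Q\times\mathbb Z\times Q$, and *guards* $G\subseteq Q\times\mathbb N$. It is *without tests* if $G=\emptyset$. The middle component of a transition is its *weight*. The *size* of $\mathcal V$ is $|Q|+|\Delta|+|G|$. We call $\mathcal V$ a *$b$-bit* system if all weights and guard values have absolute value less than $2^b$. We allow parallel transitions; subdividing them changes the size by only a constant factor.

A *configuration* is a pair $(q,z)\in Q\times\mathbb N$. A *run* is a sequence of configurations outside $G$ in which each step from $(q,z)$ to $(q',z')$ uses a transition $(q,z'-z,q')$. Its *length* is the number of steps.

**Coverability and Unboundedness as Boolean Functions.** Fix states $s$ and $t$. For $E\subseteq\Delta$, put $\mathrm{Cov}_{\mathcal V}(E)=1$ if some run from $(s,0)$ reaches the state $t$ using only transitions in $E$. Put $\mathrm{Unb}_{\mathcal V}(E)=1$ if runs from $(s,0)$ over $E$ reach infinitely many configurations. These are Boolean functions with one variable per transition. Both are monotone, with or without tests.

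**Monotone Circuits and Unfoldings.** A *monotone circuit* consists of variables, constants, and AND and OR gates of fan-in two. We write $\mathrm{depth}(f)$ for the least depth of a monotone circuit computing $f$. We use three standard facts.

- **(F1)** For all $k$ and $N$, the function "at least $k$ of the $N$ inputs are 1" has monotone depth $O(\log N)$ [1, 17].
- **(F2)** A function with a monotone formula of size $N$ has monotone depth $O(\log N)$ [18].
- **(F3)** Reachability in directed graphs on $N$ vertices has monotone circuits of polynomial size and depth $O(\log^2N)$, by repeated squaring.

An *unfolding* for a function $f$ of the transitions is a directed multigraph with a source and a sink, in which some edges are labelled by transitions. We require that $f(E)=1$ if and only if some path from source to sink has all its labels in $E$. The paths need not correspond to runs. Unfoldings are the monotone nondeterministic branching programs, a monotone analogue of $\mathsf{NL}$ (see [9]).

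**Remark 1.** Let $\mathcal V$ be a $b$-bit system with $n$ states, possibly with tests. Once a covering run first has counter value at least $n2^b$, it can be completed along any simple path to $t$, staying above all guards. So the configurations with counter value at most $2n2^b$ yield an unfolding for $\mathrm{Cov}_{\mathcal V}$ with $O(n^22^b)$ vertices. By (F3), $\mathrm{depth}(\mathrm{Cov}_{\mathcal V})=O((b+\log n)^2)$.

## 3 A Lower Bound for Acyclic 1-VASS

Fix $0<\delta\le1$ and an integer $m\ge48$ divisible by $4$. Put $K=4m^\delta$, and let $p$ be the least prime with $p\ge64mK$. Then $m<p=O(m^{1+\delta})$. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. Put $P=\mathbb F_p^3$, with the standard inner product $\langle\cdot,\cdot\rangle$, and put
$$T=m(2^m-1)+1 .$$

We consider arrays $w=(w_{i,c})$ indexed by a *row* $i\in[m]$ and a *branch* $c\in P$. Each entry is a nonnegative integer, given by its bits in positions $0,\dots,m$. Define a monotone function of these bits by
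$$F(w)=1\iff\sum_{i=1}^m\ \max_{c\in P}w_{i,c}\ \ge\ T .$$

Our aim is to show that $\mathrm{depth}(F)=\Omega(m)$. Section 3.1 describes the hard inputs, and Section 3.2 collects three lemmas about dense sets. Section 3.3 uses them to find a long path in any monotone circuit for $F$. Section 3.4 returns to 1-VASS.

### 3.1 Seeds and Settled Rows

A *column* is a vector in $\{0,1\}^m$ with exactly $m/2$ ones. Let $C$ be the set of columns. For $x=(x_m,\dots,x_1)\in C^m$ put $\mathrm{val}_i(x)=\sum_{j=1}^m2^jx_j(i)$. For every $x$,
$$\sum_{i=1}^m\mathrm{val}_i(x)=\frac m2\,(2^{m+1}-2)=T-1.\tag{1}$$

If bit $j$ of a number $r$ is $1$, let $r{\downarrow}j$ be the result of clearing bit $j$ and setting all lower bits to $1$. Note that $r{\downarrow}j<r$.

A *seed* is an element of $C^m\times P^m$. Seeds describe arrays in two ways.

- In $\mathrm{Yes}(x,\alpha)$, the entry at $(i,\alpha_i)$ is $\mathrm{val}_i(x)+1$ for each $i$. All other entries are $0$.
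- In $\mathrm{No}(y,\beta)$, the entry at $(i,c)$ depends on $j=\langle c,\beta_i\rangle$. It is $\mathrm{val}_i(y){\downarrow}j$ if $1\le j\le m$ and $y_j(i)=1$, and it is $\mathrm{val}_i(y)$ otherwise.

Given seeds $(x,\alpha)$ and $(y,\beta)$, say that row $i$ is *settled up to $h$* if the number $j=\langle\alpha_i,\beta_i\rangle$ satisfies
$$1\le j\le h,\qquad x_j(i)=0,\qquad y_j(i)=1,\qquad x_l(i)=y_l(i)\ \text{ for all } j<l\le h .$$

**Lemma 2.** *For all seeds, $F(\mathrm{Yes}(x,\alpha))=1$ and $F(\mathrm{No}(y,\beta))=0$. If row $i$ is settled up to $m$, then every bit in row $i$ that is $1$ in $\mathrm{Yes}(x,\alpha)$ is also $1$ in $\mathrm{No}(y,\beta)$.*

*Proof.* The first claim follows from (1), since no entry in row $i$ of $\mathrm{No}(y,\beta)$ exceeds $\mathrm{val}_i(y)$. For the second claim only the branch $\alpha_i$ matters. There the two entries are $\mathrm{val}_i(x)+1$ and $\mathrm{val}_i(y){\downarrow}j$. They agree in positions $j$ and above, and the latter has ones in all lower positions. ∎

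**Example 3.** For illustration take $m=4$, $\mathrm{val}_i(x)=10010_2$ and $\mathrm{val}_i(y)=11100_2$. The Yes-entry $10011_2$ has two ones that $\mathrm{val}_i(y)$ lacks. If $\langle\alpha_i,\beta_i\rangle=3$, then the row is settled. The No-entry on branch $\alpha_i$ is then $10111_2$, which contains both of these ones.

The idea of the proof is as follows. Descending through a monotone circuit, one eventually finds a bit that is $1$ in the Yes-array and $0$ in the No-array. To name such a bit, the circuit must determine the branch $\alpha_i$ in some row. Whenever it comes close to doing so, we settle that row at the lowest position still available. Since all columns have the same number of ones, the surplus of the Yes-array reappears in another row, at a higher position. We show that it takes $\Omega(m)$ gates to use up either the positions or the rows.

### 3.2 Thick Sets and Dense Sets of Columns

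Let $I\subseteq[m]$, $A\subseteq P^I$ and $i\in I$. Write $A_{-i}\subseteq P^{I\setminus\{i\}}$ for the projection of $A$ that forgets coordinate $i$. The *$i$-fibre* over $a\in A_{-i}$ is the set of those $c\in P$ that extend $a$ to an element of $A$. For $U\subseteq P$, let $A[i,U]$ be the set of those $a\in A_{-i}$ whose $i$-fibre meets $U$.

We call $A$ *thick* if it is nonempty and all its fibres, for all $i\in I$, have density at least $1/(4mK)$ in $P$. Each fibre then has at least two elements. We call $A$ *$i$-sparse* if $\mu(A_{-i})\ge K\mu(A)$.

If $A$ is thick, then $A[i,U]$ is thick or empty. Indeed, take an element of $A$ whose $i$-th coordinate lies in $U$. Varying another coordinate within its fibre leaves the $i$-th coordinate unchanged, so that whole fibre survives in $A[i,U]$.

The next two lemmas are versions of tools from [14] and from [4, 19] respectively. Their proofs are in Appendices A and B.

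**Lemma 4.** *Suppose that $A\subseteq P^I$ is nonempty and is not $i$-sparse for any $i\in I$. Then every $A'\subseteq A$ with $|A'|\ge|A|/2$ has a thick subset of size at least $|A|/4$.*

**Lemma 5.** *For each nonzero $j\in\mathbb F_p$ there is a probability distribution on pairs $(U,V)$ of subsets of $P$ with the following properties.*

1. *$\langle u,v\rangle=j$ for all $u\in U$ and $v\in V$.*
2. *For every thick $A\subseteq P^I$ and every $i\in I$, we have $|A[i,U]|\ge|A_{-i}|/2$ with probability at least $3/4$. The same holds with $V$ in place of $U$.*

The third lemma says that, in a dense set of sequences of columns, either the last column can be used to settle a given row, or discarding that column increases the density. We write $\sigma u$ for the sequence $\sigma$ followed by the column $u$. The set $C^0$ consists of the empty sequence.

**Lemma 6.** *Let $S\subseteq C^r$ be nonempty, where $r\ge1$. Let $J\subseteq[m]$ with $|J|\le m/4$, and let $i\in[m]\setminus J$. There are $\varphi\in\{0,1\}^J$ and $S'\subseteq C^{r-1}$ such that one of the following holds.*

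- *(a) $\mu(S')\ge\frac54\mu(S)$, and every $\sigma\in S'$ has an extension $\sigma u\in S$ with $u|_J=\varphi$.*
- *(b) $\mu(S')\ge\frac16\mu(S)$, and every $\sigma\in S'$ has extensions $\sigma u,\sigma v\in S$ with $u|_J=v|_J=\varphi$, $u(i)=0$ and $v(i)=1$.*

*Proof.* Partition $C$ into the classes $C_\varphi=\{u\in C:u|_J=\varphi\}$. By averaging, there is a nonempty class $C_\varphi$ such that $S$ contains at least a fraction $\mu(S)$ of $C^{r-1}\times C_\varphi$.

A uniformly random $u\in C_\varphi$ has at most $m/2$ ones and at most $m/2$ zeros. Those outside $J$ are spread symmetrically over at least $3m/4$ coordinates. So $u(i)$ takes each of its two values with probability at most $2/3$.

Let $S_1$ be the set of $\sigma\in C^{r-1}$ having an extension $\sigma u\in S$ with $u\in C_\varphi$. Let $S_2$ be the set of those having such extensions with both values of $u(i)$. An element of $S_1\setminus S_2$ is extended by at most two thirds of $C_\varphi$. Hence
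$$\mu(S)\le\mu(S_2)+\tfrac23\,\mu(S_1).$$
If $\mu(S_2)\ge\mu(S)/6$, then (b) holds with $S'=S_2$. Otherwise $\mu(S_1)\ge\frac32\cdot\frac56\,\mu(S)=\frac54\mu(S)$, and (a) holds with $S'=S_1$. ∎

### 3.3 Descending Through the Circuit

Fix a monotone circuit of depth $D$ that computes $F$. A *stage* consists of:

- a node $g$ of the circuit;
- a set of rows $J\subseteq[m]$, with complement $I$, and a *height* $h\in\{0,\dots,m\}$;
- two sets of seeds $X$ and $Y$;
- a nonempty set of *prefixes* $S\subseteq C^{m-h}$;
- thick sets $A_\sigma,B_\sigma\subseteq P^I$ for each $\sigma\in S$.

These data must satisfy three conditions.

- **(S1)** The node $g$ has value $1$ on $\mathrm{Yes}(x,\alpha)$ for all $(x,\alpha)\in X$, and value $0$ on $\mathrm{No}(y,\beta)$ for all $(y,\beta)\in Y$.
- **(S2)** For every pair of seeds in $X\times Y$, all rows in $J$ are settled up to $h$.
- **(S3)** For all $\sigma\in S$ and $a\in A_\sigma$, there is $(x,\alpha)\in X$ with $(x_m,\dots,x_{h+1})=\sigma$ and $\alpha|_I=a$. The same holds for $B_\sigma$ and $Y$.

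Condition (S2) applies to all pairs, including those with different prefixes. This will let us combine the set $A_\sigma$ of one prefix with the set $B_{\sigma'}$ of another.

We measure a stage by two numbers in $(0,1]$:
$$\lambda=\mu(S),\qquad \rho=\Big(\min_{\sigma\in S}\mu(A_\sigma)\Big)\Big(\min_{\sigma\in S}\mu(B_\sigma)\Big).$$
In the *initial stage*, $g$ is the output node, $J=\emptyset$ and $h=0$. The sets $X$ and $Y$ contain all seeds, $S=C^m$, and $A_\sigma=B_\sigma=P^m$. This is a stage by Lemma 2, and it has $\lambda=\rho=1$.

**Lemma 7.** *In every stage, $g$ is an AND gate or an OR gate.*

*Proof.* Fix $\sigma\in S$. By (S3) the sets $X$ and $Y$ are nonempty, so by (S1) $g$ is not a constant. Suppose that $g$ is a bit of the entry $w_{i,c}$.

If $i\in I$, then by thickness some element of $A_\sigma$ has $i$-th coordinate different from $c$. By (S3), some seed in $X$ gives a Yes-array with $w_{i,c}=0$. This contradicts (S1).

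If $i\in J$, use (S3) to choose a seed in $X$ and a seed in $Y$, both with prefix $\sigma$. Their columns above $h$ coincide, so by (S2) row $i$ is settled up to $m$. Now Lemma 2 contradicts (S1). ∎

Call a prefix $\sigma\in S$ *exposed* if $A_\sigma$ or $B_\sigma$ is $i$-sparse for some $i\in I$. When few prefixes are exposed, we move down the circuit.

**Lemma 8.** *If at most half the prefixes of a stage are exposed, then there is a stage at a child of $g$, with the same $J$ and $h$, whose measures satisfy $\lambda'\ge\lambda/4$ and $\rho'\ge\rho/4$.*

*Proof.* Suppose that $g=g_0\vee g_1$. For $\nu\in\{0,1\}$, let $X^\nu$ be the set of seeds in $X$ on whose Yes-array $g_\nu$ has value $1$. Then $X=X^0\cup X^1$.

Let $\sigma$ be a prefix that is not exposed. For some $\nu$, at least half the elements of $A_\sigma$ have a witness for (S3) in $X^\nu$. By Lemma 4, these elements contain a thick set $A'_\sigma$ of size at least $|A_\sigma|/4$. One value of $\nu$ serves at least $|S|/4$ of the non-exposed prefixes. Keep only those prefixes, and replace $g$, $X$, $A_\sigma$ by $g_\nu$, $X^\nu$, $A'_\sigma$.

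If $g=g_0\wedge g_1$, argue in the same way with $Y$ and $B_\sigma$, using a child that has value $0$. ∎

When many prefixes are exposed, we settle a row. This is the main step of the proof. The integer $e$ below counts the positions that are skipped before a usable one is found.

**Lemma 9.** *Suppose that a stage has $|J|\le m/4$ and that at least half its prefixes are exposed. Then there is an integer $e\ge0$ for which one of the following holds.*

- *(i) $h+e=m$ and $(5/4)^e\lambda\le4m$.*
- *(ii) There is a stage at $g$ with $|J|+1$ settled rows and height $h+e+1$, whose measures satisfy*
$$\lambda'\ge\frac{(5/4)^e\,\lambda}{48m},\qquad\rho'\ge m^\delta\rho .$$

*Proof.* We choose a row, then a position, and then restrict the branches.

**Choosing a row.** By the pigeonhole principle, there are a row $i\in I$ and a set of at least $|S|/(4m)$ prefixes for which either all the $A_\sigma$ are $i$-sparse or all the $B_\sigma$ are $i$-sparse. Call this family of sets the *sparse side*, and restrict $S$ to these prefixes. This does not decrease $\rho$.

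**Choosing a position.** Let $h'$ denote the current height, initially $h$. As long as $h'<m$, put $j=h'+1$ and apply Lemma 6 to $S$, $J$ and $i$, obtaining $\varphi$ and $S'$. Keep in $X$ and $Y$ only the seeds whose $j$-th column restricts to $\varphi$ on $J$. Then (S2) holds for height $j$. Now distinguish the two cases of that lemma.

- In case (a), choose for each $\sigma\in S'$ an extension $\sigma u$ as in the lemma. Put $A_\sigma=A_{\sigma u}$ and $B_\sigma=B_{\sigma u}$. We say that position $j$ is *skipped*, and we repeat the procedure with $S'$ and height $j$.
- In case (b), choose for each $\sigma\in S'$ extensions $\sigma u$ and $\sigma v$ as in the lemma. Put $A_\sigma=A_{\sigma u}$ and $B_\sigma=B_{\sigma v}$. Keep in $X$ only the seeds with $x_j(i)=0$, and in $Y$ only those with $y_j(i)=1$. Then stop.

In both cases, the seeds that witnessed (S3) for the chosen sets have been kept. So we obtain a stage of height $j$ with prefix set $S'$. Each new $A_\sigma$ is one of the old $A$-sets, and each new $B_\sigma$ is one of the old $B$-sets. Hence $\rho$ does not decrease, and all sets on the sparse side remain $i$-sparse.

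Let $e$ be the number of skipped positions. After these skips, the prefix set has density at least $(5/4)^e\lambda/(4m)$. If the skips bring us to height $m$, then (i) holds, because this density is at most $1$. Otherwise we stop in case (b), with $j=h+e+1$ and $\mu(S')\ge(5/4)^e\lambda/(24m)$.

**Restricting the branches.** Since $1\le j\le m<p$, we may draw $(U,V)$ as in Lemma 5 for this $j$. For each $\sigma\in S'$, with probability at least $1/2$ we have both
$$|A_\sigma[i,U]|\ge\tfrac12|(A_\sigma)_{-i}|\qquad\text{and}\qquad|B_\sigma[i,V]|\ge\tfrac12|(B_\sigma)_{-i}|.\tag{2}$$
Fix a pair $(U,V)$ for which (2) holds for at least half of $S'$, and keep only those prefixes. This gives the stated bound on $\lambda'$.

Keep in $X$ only the seeds with $\alpha_i\in U$, and in $Y$ only those with $\beta_i\in V$. Add $i$ to $J$. Replace $A_\sigma$ and $B_\sigma$ by the thick sets $A_\sigma[i,U]$ and $B_\sigma[i,V]$. Conditions (S1) and (S3) are preserved. Every remaining pair of seeds has $\langle\alpha_i,\beta_i\rangle=j$, $x_j(i)=0$ and $y_j(i)=1$, so (S2) also holds for the new row.

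Finally, a projection never decreases density, and on the sparse side it multiplies density by at least $K$. By (2), one of the two minima defining $\rho$ is multiplied by at least $K/2$, and the other by at least $1/2$. Hence $\rho'\ge(K/4)\rho=m^\delta\rho$. ∎

**Proposition 10.** $\mathrm{depth}(F)\ge\delta\,(m-8\log m)/25$.

*Proof.* Start from the initial stage and apply Lemma 8 or Lemma 9, as appropriate. Stop when $|J|>m/4$ or when case (i) of Lemma 9 occurs. Every step that does not stop the process either moves to a child or enlarges $J$, so the process terminates.

Let $d\le D$ be the number of moves to a child so far, let $k=|J|$, and let $e$ be the total number of skipped positions. By induction, each stage of the process satisfies
$$h=k+e,\qquad\rho\ge4^{-d}m^{\delta k},\qquad\lambda\ge4^{-d}(48m)^{-k}(5/4)^e .$$
Since $\rho\le1$, we have
$$k\log m\le2D/\delta.\tag{3}$$
If the process stops with $k>m/4$, then $D\ge\delta m(\log m)/8$, and we are done.

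Otherwise it stops in case (i). Including the final skips in $e$, we have $k+e=m$ and $(5/4)^e\le4^D(48m)^{k+1}$. As $\log(5/4)>1/4$ and $48m\le m^2$, this gives
$$e\le8D+8(k+1)\log m\le8D+16D/\delta+8\log m .$$
Also $k\le D/\delta$ by (3). Therefore $m=k+e\le25D/\delta+8\log m$. ∎

### 3.4 From Sums of Maxima to Coverability

Let $\mathcal V_m$ be the system of Figure 1. It has states $s=s_0,s_1,\dots,s_m$ and $t$, and a transition of weight $-T$ from $s_m$ to $t$. For each $i\in[m]$ and $c\in P$, it has a chain of $m+1$ steps from $s_{i-1}$ to $s_i$ through $m$ fresh states. Step $j\in\{0,\dots,m\}$ of the chain offers two transitions, of weights $0$ and $2^j$.

Fix the last transition and all transitions of weight $0$ to be present. Identify the transition of weight $2^j$ on chain $(i,c)$ with bit $j$ of $w_{i,c}$. The largest counter value reachable at $s_m$ is then $\sum_i\max_cw_{i,c}$. Hence $F$ is a restriction of $\mathrm{Cov}_{\mathcal V_m}$.

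**Theorem 11.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for all sufficiently large $b$, some acyclic $b$-bit 1-VASS $\mathcal V$ without tests has size at most $b^{5+\varepsilon}$ and satisfies $\mathrm{depth}(\mathrm{Cov}_{\mathcal V})\ge\gamma b$.*

*Proof.* Take $\delta=\min(\varepsilon,1)/4$, $m=4\lfloor b/8\rfloor$ and $\mathcal V=\mathcal V_m$. All weights have absolute value at most $T\le m2^m<2^b$. The size is $O(m^2p^3)=O(b^{5+3\delta})$. Restricting variables does not increase depth, so Proposition 10 applies. ∎

Every path from $s_0$ to $s_m$ has the same number of transitions. Replacing each weight $w$ on these paths by $2^m-w$ therefore gives the same lower bound for deciding whether the distance between two vertices is at most a given number, in an acyclic graph with nonnegative binary lengths.

**Corollary 12.** *For every $\varepsilon>0$, each of the following functions, for suitable $b$-bit systems of size $O(b^{5+\varepsilon})$, requires monotone depth $\Omega(b)$, monotone formulas of size $2^{\Omega(b)}$, and unfoldings with $2^{\Omega(\sqrt b)}$ vertices:*

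1. *coverability for acyclic 1-VASS without tests;*
2. *unboundedness for 1-VASS without tests whose only cycle is a self-loop;*
3. *unboundedness for 1-VASS with nonnegative weights and one guard whose only cycle is a self-loop.*

*Proof.* For item 1 use $\mathcal V_m$. For item 2, add a self-loop of weight $1$ at $t$. For item 3, add this loop, change the weight $-T$ to $0$, and add the guard $(t,T-1)$. The loop can then be repeated forever exactly when $t$ is entered with counter value at least $T$.

In each case $F$ is a restriction of the function in question, which gives the depth bound. The formula bound follows from (F2). By (F3), an unfolding with $N$ vertices gives a monotone circuit of depth $O(\log^2N+\log|\Delta|)$, so $\log N=\Omega(\sqrt b)$. ∎

The guard in item 3 is essential. With nonnegative weights and no tests, a system is unbounded exactly when a reachable cycle contains a positive transition. By (F3), this can be decided in monotone depth $O(\log^2N)$ for systems of size $N$.

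## 4 Upper Bounds for 1-VASS

Throughout this section, $\mathcal V$ is a $b$-bit 1-VASS without tests that has $n\ge2$ states and may contain cycles. All paths and runs use only transitions in the input set $E$. In the absence of tests, raising all counter values of a run by the same amount gives another run. We begin with the usual lasso property (cf. [2, Section 4]).

**Lemma 13.** *If $\mathrm{Cov}_{\mathcal V}(E)=1$, then some run from $(s,0)$ of length at most $n$ either ends in the state $t$, or visits $(q,u)$ and ends in $(q,u')$, where $u<u'$ and there is a path from $q$ to $t$.*

*Proof.* Take a shortest run to $t$. If its length exceeds $n$, then its first $n+1$ configurations include some $(q,u)$ and a later $(q,u')$. If $u'\le u$, we could delete the part between them and obtain a shorter run to $t$. ∎

### An $O(b)$ Upper Bound on Depth

Following [2], we split a run at its lowest point. We combine $k$ runs at a time and do the arithmetic in unary.

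**Theorem 14.** *For every $b$-bit 1-VASS $\mathcal V$ without tests with $n\ge2$ states, and every integer $k\ge2$,*
$$\mathrm{depth}(\mathrm{Cov}_{\mathcal V})=O\big((b+k\log n)\,\lceil\log n/\log k\rceil\big).$$
*In particular, the depth is $O(b)$ when $n$ is bounded by a fixed polynomial in $b$.*

*Proof.* Put $M=n2^b$. For each $r\ge0$, all states $q,q'$ and all $u,v\in\{0,\dots,M\}$, we build a gate $R_r(q,u,q',v)$ with two properties.

- *Soundness:* if the gate is true, then some run leads from $(q,u)$ to a configuration $(q',z)$ with $z\ge v$.
- *Completeness:* if there is such a run of length at most $\min(k^r,n)$, then the gate is true.

The gate $R_0(q,u,q',v)$ is the constant $1$ if $q=q'$ and $u\ge v$. Otherwise it is the disjunction of the transitions $(q,w,q')$ with $u+w\ge v$. It has depth $O(b)$.

The gate $R_{r+1}(q,u,q',v)$ is a disjunction over all sequences of states $q=q_0,o_1,q_1,\dots,o_k,q_k=q'$. Given such a sequence, let $d_i$ be the number of $z\in\{0,\dots,M\}$ for which $R_r(q_{i-1},z,o_i,0)$ is false. Let $e_i$ be the number of $z\in\{1,\dots,M\}$ for which $R_r(o_i,0,q_i,z)$ is true. The disjunct requires the following:

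1. $R_r(q_{i-1},M,o_i,0)$ and $R_r(o_i,0,q_i,0)$ are true for all $i\in[k]$;
2. $u+\sum_{l<i}(e_l-d_l)-d_i\ge0$ for all $i\in[k]$;
3. $u+\sum_{l\le k}(e_l-d_l)\ge v$.

Each inequality says that sufficiently many gates in a list of at most $2k(M+1)$ gates are true. By (F1), passing from $r$ to $r+1$ adds depth $O(k\log n+\log(kM))=O(b+k\log n)$.

For soundness, condition 1 gives $d_i\le M$, so $R_r(q_{i-1},z,o_i,0)$ is true for some $z\le d_i$. Similarly, $R_r(o_i,0,q_i,z)$ is true for some $z\ge e_i$. Hence from $q_{i-1}$ with any counter value $z'\ge d_i$ we can reach $q_i$ with value at least $z'-d_i+e_i$. Conditions 2 and 3 allow us to concatenate these runs into the required one.

For completeness, cut the given run into $k$ possibly empty pieces of length at most $\min(k^r,n)$. Let $q_i$ be the state at the end of piece $i$, and let $o_i$ be the state at its lowest point. Let $d_i^*$ be the fall in counter value from the start of the piece to that point, and let $e_i^*$ be the rise from there to its end. Both are at most $M$. Completeness of $R_r$ gives condition 1, as well as $d_i\le d_i^*$ and $e_i\ge e_i^*$. Conditions 2 and 3 hold for the starred numbers, and therefore also for $d_i$ and $e_i$.

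Now write $R$ for $R_r$ with $r=\lceil\log n/\log k\rceil$. The circuit outputs
$$R(s,0,t,0)\ \vee\bigvee_{q\in Q,\ 0\le u<M}\big(R(s,0,q,u)\wedge R(q,u,q,u+1)\wedge R(q,M,t,0)\big).$$
This is sound, because the first two conjuncts imply that $q$ is reachable with arbitrarily large counter values. It is complete by Lemma 13, because a simple path from $q$ to $t$ can be followed from $(q,M)$.

For the last claim of the theorem, take $k=\max(2,\lceil\sqrt b\rceil)$. ∎

Together, Theorems 11 and 14 determine the worst-case depth. For each fixed $c>5$, the largest monotone depth of coverability among $b$-bit 1-VASS without tests with at most $b^c$ states is $\Theta(b)$.

### A Polynomial Upper Bound on Size

The circuits above are exponentially large. To obtain small ones, we process the weights from the most significant bit downwards, in the spirit of scaling algorithms [8] and of the circuits for weighted thresholds in [3]. The following lemma is proved in Appendix C.

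**Lemma 15.** *Fix an acyclic multigraph with integer weights, two vertices $u$ and $v$, and an integer $\theta$. Whether a set of edges contains a $u$-$v$ path of weight at least $\theta$ can be decided by a monotone circuit of size polynomial in the binary description of these data.*

**Theorem 16.** *For every 1-VASS $\mathcal V$ without tests, $\mathrm{Cov}_{\mathcal V}$ has a monotone circuit of size polynomial in the binary description of $\mathcal V$.*

*Proof.* For $Z\subseteq Q$, a *$Z$-path* is a path of length at most $n$ all of whose transitions start in $Z$. Put $Z_0=\{s\}$. Obtain $Z_{r+1}$ from $Z_r$ by adding the endpoints of all $Z_r$-paths from $s$ of nonnegative weight. Accept if $t\in Z_n$, or if some state $q$ has both a path to $t$ and a $Z_n$-path of positive weight to itself. All these conditions have polynomial-size monotone circuits, by (F3) and by Lemma 15 applied to the $n$-step unrolling of $\mathcal V$.

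Suppose that $\mathrm{Cov}_{\mathcal V}(E)=1$. On the run given by Lemma 13, the state reached after $r$ steps lies in $Z_r$. So the circuit accepts.

For the converse, call a state $q$ *coverable* if a run from $(s,0)$ reaches it. In that case, let $\tau(q)\in\mathbb N\cup\{\infty\}$ be the supremum of the counter values with which it is reached. Consider a transition $(q,w,q')$ with $q$ coverable. If $\tau(q)+w\ge0$, then $q'$ is coverable and
$$\tau(q')\ge\tau(q)+w.\tag{4}$$
If $\tau(q)+w<0$, then (4) holds trivially whenever $q'$ is coverable.

Thus a path from $s$ to $q$ through coverable states has weight at most $\tau(q)$. By induction on $r$, all states in $Z_r$ are coverable. Finally, applying (4) around a positive cycle of coverable states through $q$ gives $\tau(q)=\infty$. Any path from $q$ to $t$ can then be followed. So acceptance implies that $t$ is coverable. ∎

## 5 Conclusion

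Coverability for 1-VASS without tests has circuits of polylogarithmic depth [2, 16], and it has monotone circuits of polynomial size. We have shown that it has no monotone circuits of polylogarithmic depth. For $b$-bit weights and at most $b^c$ states, with $c>5$ fixed, its worst-case monotone depth is $\Theta(b)$.

Our results do not decide whether the problem is in $\mathsf{NL}$. They show that a monotone unfolding cannot establish this. Several quantitative questions also remain. We do not know whether the exponent $1/5$ is optimal, or where the worst-case size of an unfolding lies between $2^{\Omega(\sqrt b)}$ and $2^{O(b)}$. For systems of polynomial size with disequality tests, our bounds on monotone depth are $\Omega(b)$ and $O(b^2)$, and we leave open whether Theorem 16 extends to them.

## A Proof of Lemma 4

Start from $A'$. While the current set has a fibre of density less than $1/(4mK)$, delete the elements that make up this fibre.

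For each $i\in I$, the fibre over a given point of $A_{-i}$ is deleted at most once. Since $A$ is not $i$-sparse, $|A_{-i}|<K|A|/|P|$. The total number of deleted elements is therefore at most
$$m\cdot\frac{K|A|}{|P|}\cdot\frac{|P|}{4mK}=\frac{|A|}4 .$$
At least $|A|/4>0$ elements remain, and they form a thick set. ∎

## B Proof of Lemma 5

Choose an invertible $3\times3$ matrix $H$ over $\mathbb F_p$ uniformly at random, and put
$$U=\{H(1,z,0)^{\top}:z\in\mathbb F_p\},\qquad V=\{(H^{-1})^{\top}(j,0,z)^{\top}:z\in\mathbb F_p\}.$$
Item 1 holds because $\langle Hu,(H^{-1})^\top v\rangle=\langle u,v\rangle$ for all $u,v$. Invertible matrices act transitively on the affine lines that avoid the origin. Since $j\ne0$, each of $U$ and $V$ is uniformly distributed over these lines.

Let $Z\subseteq P$ have density $\eta>0$. Let $\xi$ be the number of points of $Z$ on a line chosen uniformly among *all* affine lines. Affine maps act transitively on ordered pairs of distinct points, so
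$$\mathbb E[\xi]=\eta p,\qquad\mathbb E[\xi(\xi-1)]=p(p-1)\,\frac{|Z|(|Z|-1)}{|P|(|P|-1)}\le(\eta p)^2 .$$
Hence $\mathrm{Var}(\xi)\le\eta p$, and Chebyshev's inequality gives $\Pr[\xi=0]\le1/(\eta p)$. A uniformly random line avoids the origin with probability $1-p^{-2}\ge1/2$. So $U$ misses $Z$ with probability at most $2/(\eta p)$.

Now let $A$ be thick. Each $i$-fibre of $A$ is missed by $U$ with probability at most $8mK/p\le1/8$. By Markov's inequality, the probability that more than half the $i$-fibres are missed is at most $1/4$. The same argument applies to $V$. ∎

## C Proof of Lemma 15

Choose $B$ minimal such that $2^B$ exceeds $|\theta|$ plus the sum of the absolute values of all weights. Append to $v$ an edge of weight $-\theta$, followed by steps $j=0,\dots,B-1$, where step $j$ offers the weights $0$ and $-2^j$. The new edges are always present. Rename the new endpoint $v$, and let $N$ be the number of vertices of the extended graph. Below, "path" means a $u$-$v$ path unless other endpoints are named, and $E$ denotes the set of edges present. On a positive input, some path in $E$ now has weight exactly $0$. On a negative input, all paths in $E$ have negative weight.

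**The circuit.** Choose $L$ minimal such that $2^L$ exceeds the sum of the absolute values of all weights in the extended graph, and put $M=2N^2+N+1$. Write $w(\pi)$ for the weight of a path $\pi$, and $w_j(\pi)$ for the sum of $\lfloor w(f)/2^j\rfloor$ over its edges $f$. Then
$$w(\pi)/2^j-N\le w_j(\pi)\le w(\pi)/2^j.\tag{5}$$

Let $E_{L+1}$ be the set of edges that lie on a path in $E$. For $j=L,\dots,0$, let $E_j$ be the set of edges that lie on a path $\pi$ in $E_{j+1}$ such that $w_j(\pi)$ is congruent modulo $M$ to an integer in $[-N,0]$. Accept if $E_0$ contains a path whose weight is divisible by $M$.

Each of these conditions is a reachability question in the product of the graph with $\mathbb Z/M\mathbb Z$, with one further bit recording whether a given edge has been used. By (F3), the whole procedure is a monotone circuit of polynomial size.

**Positive inputs.** By (5), a path of weight $0$ is contained in every $E_j$. So the circuit accepts.

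**Negative inputs.** We prove the following claim by downward induction on $j$.

$(*_j)$ *Every edge of $E_j$ lies on a path in $E$ of weight at least $-N2^j$.*

We first show that $(*_j)$ implies that every path in $E_j$ has weight at least $-N^22^j$. We may assume that $E_j$ is nonempty. For a vertex $x$ reachable from $u$ in $E$, let $d(x)$ be the largest weight of a $u$-$x$ path in $E$. Define the *slack* of an edge $f\in E$ from $x$ to $y$ as $d(y)-d(x)-w(f)\ge0$. The weight of a path is $d(v)$ minus the total slack of its edges. Since $d(v)<0$, the claim $(*_j)$ implies that $d(v)\ge-N2^j$ and that every edge of $E_j$ has slack at most $N2^j$. A path has at most $N-1$ edges, which gives the stated bound.

The claim $(*_{L+1})$ holds by the choice of $L$. Assume $(*_{j+1})$, and let $\pi$ be a path in $E_{j+1}$. Then $-N^22^{j+1}\le w(\pi)<0$, so (5) gives $w_j(\pi)\in[-2N^2-N,0]$. The integers in this interval are distinct modulo $M$. Hence, if $\pi$ passes the congruence test defining $E_j$, then $w_j(\pi)\ge-N$, and so $w(\pi)\ge-N2^j$. This proves $(*_j)$.

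By $(*_0)$, every path in $E_0$ has weight in $[-N^2,-1]$. No such weight is divisible by $M$, so the circuit rejects. ∎
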